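# How Many Features Does Spectral Mutual Information Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral framework of Bach [1] estimates mutual information in closed form from the first two moments of a Kronecker product of learned features. We determine how many features it needs when data are unlimited and the features are optimal.

For $d$ independent Gaussian pairs with fixed correlation, a bounded error requires $((c+o(1))\log d)^d$ features, with an explicit constant $c$, and this many suffice. The usual variational method is exact with $d+2$ features. When the mutual information stays bounded as $d$ grows, no polynomial number of features makes the error vanish, and we find the sharp exponent in this regime too. For classification, we give Gaussian mixtures on which the closed-form layer needs a width linear in the number of classes, whereas logarithmic width suffices for softmax regression. All lower bounds follow from one remainder inequality for the spectral divergence.

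## 1 Introduction

Let $p$ and $q$ be mutually absolutely continuous probability distributions. Write $L=\log(dp/dq)$, and assume that the Kullback-Leibler (KL) divergence $D(p\|q)=\mathbb E_pL$ is finite. Variational estimators of $D(p\|q)$ fit $L$ with a linear model, at the price of averaging exponentials. The framework of [1] uses only least squares. This paper quantifies the approximation error that comes with that choice.

**Spectral lower bound.** Let $V\subset L^2(p+q)$ be the span of finitely many real features. We always include the constant function, which costs one feature and can only help. The spectral divergence of [1] is

$$F(V)=\int_0^1(1-\rho)\max_{u\in V}\Big\{2\mathbb E_pu-2\mathbb E_qu-\rho\,\mathbb E_pu^2-(1-\rho)\mathbb E_qu^2\Big\}\,d\rho. \tag{1}$$

It increases with $V$, never exceeds $D(p\|q)$, and can be computed from one generalized eigenvalue decomposition.

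**Mutual information and feature learning.** Now let $p$ be the law of a pair $(x,y)$ and let $q=p_1\otimes p_2$ be the product of its marginals. Then $I=D(p\|q)$ is the mutual information. In [1], $V=V_1\otimes V_2$ consists of products of features of $x$ and features of $y$, and these are learned by maximizing $F$. We therefore set

$$F_r=\sup\{F(V_1\otimes V_2):\ \dim V_1\leqslant r\}.$$

The supremum is over all finite-dimensional $V_1,V_2$ that contain the constants and satisfy $V_1\otimes V_2\subset L^2(p+q)$. Our lower bounds on $I-F_r$ thus restrict only one of the two feature maps. Our constructions will also satisfy $\dim V_2\leqslant r$.

It is observed in [1] that mutual information calls for more features than a generic two-sample problem, and that 24 are enough in a small example. No bound is given. We ask: *how large must $r$ be for $F_r$ to approach $I$?*

**A first obstruction.** Jensen's inequality gives $F_r\leqslant\log r$ (see Sec. 2), which suggests that about $e^I$ features could be enough. We show that this fails in three standard models. In the table, $\varepsilon$ is the error in nats.

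| Model | Variational method is exact with | Spectral method needs |
|---|---|---|
| $d$ Gaussian pairs, fixed correlation $\gamma$, fixed $\varepsilon$ | $d+2$ | $\Big(\big(\frac{e\gamma}{2\pi\sqrt{1-\gamma^2}}+o(1)\big)\log d\Big)^d$ |
| $d$ Gaussian pairs, fixed $I$, $d\to\infty$ and then $\varepsilon\to0$ | $d+2$ | $d^{(1+o(1))\,I\log^2(1/\varepsilon)/(2\pi^2)}$ |
| $K$ Gaussian classes (Sec. 3.3), fixed $\varepsilon$ | $O(\log K)$ | $\Omega(K)$ and $O(K\log K)$ |

The first two rows are matching upper and lower bounds. Moreover, exponentially many features are insufficient for independent copies of *any* dependent pair of real variables with a smooth positive density (Prop. 4).

**Related work.** The approximation results of [1] concern exact tightness and convergence rates in fixed dimension. The moment relaxation builds on [3], and its bias with linear features in the Gaussian location model is computed in [2]. We know of no earlier lower bound for optimally learned features beyond the elementary one above.

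Correlated Gaussians are the usual benchmark for mutual information estimators [4, 5]. The barrier of McAllester and Stratos [6] concerns sample size, while ours holds with infinitely many observations. The embedding dimension of separable critics is studied in [7, 8, 9]. There the object to approximate is $L$, which has low rank in the three models above. Lower bounds for quantizers [10] do not apply to real-valued features, which can do much better (Sec. 3.1).

Our remainder inequality adapts the complex interpolation argument of Wilde [11] and Junge, Renner, Sutter, Wilde and Winter [12] from quantum channels to feature spaces. In particular, the use of Hirschman's lemma [13] and the weight $\beta$ below come from [12]. The constructions use Maurey's sampling lemma [14] and a count of degrees of freedom in the manner of Landau and Pollak [15]. The root-exponential rate in Sec. 3.2 is related to Hille's theory of Hermite series [16].

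## 2 Properties of the approximation gap

This section applies to general $p$ and $q$. Proofs are in App. A.

**Spectral form.** Define $A:V\to V$ by $\mathbb E_q[(Au)u']=\mathbb E_p[uu']$ for all $u,u'\in V$. Let $(e_i)$ be an eigenbasis that is orthonormal in $L^2(q)$, with eigenvalues $t_i>0$, and let $c_i=\mathbb E_qe_i$. Then $1=\sum_ic_ie_i$ and $\sum_ic_i^2=\sum_it_ic_i^2=1$. The spectral formula of [1] becomes

$$F(V)=\sum_ic_i^2(t_i\log t_i-t_i+1)=\sum_it_ic_i^2\log t_i=\mathbb E_p[(\log A)1]. \tag{2}$$

Jensen's inequality gives $F(V)\leqslant\log\|A1\|_{L^2(q)}^2$. For mutual information, $\|A1\|_{L^2(q)}^2$ is the sum of the squared uncentered canonical correlations between $V_1$ and $V_2$. Hence $F_r\leqslant\log r$.

**Potentials.** Given functions $u_\rho\in V$, the two potentials of [1] are

$$v=\int_0^1(1-\rho)(2u_\rho-\rho u_\rho^2)\,d\rho,\qquad w=-\int_0^1(1-\rho)\big(2u_\rho+(1-\rho)u_\rho^2\big)\,d\rho,$$

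and $v$ estimates $L$. By Eq. (1), their test value $\mathbb E_pv+\mathbb E_qw$ is at most $F(V)$, however they were trained or regularized. For the population maximizers, $\mathbb E_pv=F(V)$. The gap $D(p\|q)-F(V)$ is therefore also the bias $\mathbb E_p[L-v]$ of the log-density estimate.

### 2.1 A remainder inequality

For $\omega\in\mathbb R$, let

$$\psi_\omega=\Big(\frac{dp}{dq}\Big)^{1/2+i\omega},\qquad \beta(\omega)=\frac{\pi}{2\cosh^2(\pi\omega)}.$$

Each $\psi_\omega$ is a unit vector of $L^2(q)$. The function $\beta$ is a probability density, and for $\omega_0\geqslant0$,

$$\int_{|\omega|\geqslant\omega_0}\beta(\omega)\,d\omega=1-\tanh(\pi\omega_0)\geqslant e^{-2\pi\omega_0}. \tag{3}$$

**Proposition 1 (Remainder inequality).** *Let $\Pi_V$ be the orthogonal projection in $L^2(q)$ onto the complex span of $V$. Then*

$$D(p\|q)-F(V)\geqslant\int_{\mathbb R}\beta(\omega)\log\frac1{\|\Pi_V\psi_\omega\|^2_{L^2(q)}}\,d\omega .$$

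For mutual information, view $\psi_\omega(x,y)$ as the kernel of an operator from $L^2(p_2)$ to $L^2(p_1)$. Its squared singular values $\lambda_1(\omega)\geqslant\lambda_2(\omega)\geqslant\cdots$ sum to one. Every element of $V_1\otimes V_2$ has rank at most $r$, so the Eckart-Young theorem gives

$$I-F_r\geqslant\int_{\mathbb R}\beta(\omega)\log\frac1{N_r(\omega)}\,d\omega,\qquad N_r(\omega)=\sum_{j\leqslant r}\lambda_j(\omega). \tag{4}$$

The features must therefore represent the oscillating functions $\psi_\omega$, whose effective rank can grow with $|\omega|$ even when $L$ has low rank.

### 2.2 Least-squares approximation of sigmoids

For the constructions, let $\sigma(\ell)=1/(1+e^{-\ell})$ and $\|g\|_\tau^2=\mathbb E_pg^2+e^\tau\mathbb E_qg^2$. For $B>0$, define the real function

$$U_B(\ell)=\int_{\mathbb R}\frac{e^{-B\cosh(2\pi\omega)}}{2\sin(\pi z)}\,e^{z\ell}\,d\omega,\qquad z=\tfrac14+i\omega. \tag{5}$$

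At $B=0$ this formula gives $\sigma$. For $B>0$ it damps high frequencies doubly exponentially.

**Proposition 2 (Exact cost of smoothing).** *We have*

$$D(p\|q)-F(V)=\int_{\mathbb R}\min_{u\in V}\|u-\sigma(L-\tau)\|_\tau^2\,d\tau, \tag{6}$$

$$\int_{\mathbb R}\|U_B(L-\tau)-\sigma(L-\tau)\|_\tau^2\,d\tau=2\pi B. \tag{7}$$

The exponent $2\pi$ in Eq. (5) equals the one in Eq. (3). This is why the upper and lower bounds below have the same constants.

## 3 Number of features for mutual information

Lower bounds are proved in App. B and upper bounds in App. C.

### 3.1 Fixed correlation

Let $(x_i,y_i)$, $i=1,\dots,d$, be independent standard Gaussian pairs with correlation $\gamma\in(0,1)$. Put $a=\gamma/\sqrt{1-\gamma^2}$. Then $I=\frac d2\log(1+a^2)$ and

$$L(x,y)=I+\frac{\gamma}{1-\gamma^2}\,x^\top y-\frac{a^2}2\big(\|x\|^2+\|y\|^2\big). \tag{8}$$

The $d+2$ features $1,x_1,\dots,x_d,\|x\|^2$, with their counterparts for $y$, represent $L$ exactly (see also [7]). Let $r(d,\delta)$ be the smallest $r$ such that $F_r\geqslant(1-\delta)I$.

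**Proposition 3 (Sharp superexponential law).**

*(a) For all $d,r\geqslant1$ and $\eta\in(0,1]$,*

$$I-F_r\geqslant\frac{\eta^2d}{4}\exp\Big(-\frac\pi a\big(1+2e^{\eta-1}r^{1/d}\big)\Big).$$

*(b) Fix $\gamma$. If $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(d)$, then*

$$r(d,\delta)^{1/d}=\Big(\frac{ea}{2\pi}+o(1)\Big)\log\frac1\delta .$$

This result has several consequences.

- A fixed additive error corresponds to $\delta\propto1/d$, which gives the first row of the table. No budget $e^{O(I)}$ achieves a vanishing relative error.
- The cost comes from the Kronecker structure. Without it, $O(d)$ indicators of level sets of $L$ give a bounded error, by Eq. (9) in App. A.
- With a bounded product kernel and $n$ observations, the representer theorem puts all fitted $u_\rho$ in a space $V_1\otimes V_2$ with $\dim V_1\leqslant n+1$. A test value of $(1-\delta)I$ therefore requires $n\geqslant r(d,\delta)-1$, for every such kernel and every ridge parameter.
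- By the conditional entropy power inequality, quantizing $x$ to $r$ levels loses at least $\frac d2\log(1+a^2r^{-2/d})$ nats. Quantizers thus need $r^{1/d}\gtrsim\delta^{-1/2}$. Our construction reduces this to order $\log(1/\delta)$.

The failure of exponential budgets is not special to Gaussians.

**Proposition 4 (All smooth densities).** *Let $(x_i,y_i)$, $i=1,\dots,d$, be independent copies of a dependent pair of real variables. Assume that this pair has finite mutual information and a strictly positive $C^2$ density on an open, possibly unbounded, rectangle. For every $R>0$ there is $c>0$ such that $I-F_r\geqslant cd$ for all $d$ and all $r\leqslant e^{Rd}$.*

This includes densities on the unit square that are bounded above and away from zero, and which therefore satisfy the bounded-ratio assumption of [1].

### 3.2 Bounded mutual information

We keep the Gaussian model but set $a^2=s/d$ for a fixed $s>0$, so that $I\to s/2$. The bound $F_r\leqslant\log r$ now asks only for a constant number of features.

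**Proposition 5 (Sharp superpolynomial law).** *Both $\liminf_{d\to\infty}(I-F_{d^k})$ and $\limsup_{d\to\infty}(I-F_{d^k})$ are of the form*

$$\exp\big(-(2\pi+o(1))\sqrt{k/s}\,\big)\qquad\text{as the integer }k\to\infty.$$

*The upper bound is attained by polynomial features of degree $k$.*

Thus even one nat of information cannot be recovered with vanishing error from polynomially many features. At the level of the exponent, learned features do no better than fixed polynomials.

### 3.3 Comparison with softmax regression

The spectral objective is proposed in [1] as a possible substitute for a softmax layer. In this case $y$ is a class label, $V_2$ contains all functions of $y$, and $r$ is the width of the last hidden layer.

**Proposition 6 (Width of the last layer).** *Let $y$ be uniform on $K\geqslant2$ classes, and let $x$ given $y=j$ be $\mathcal N(\mu_j,\mathrm{Id})$. If $\|\mu_j-\mu_l\|\geqslant\Delta>0$ for all $j\neq l$, then*

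$$I-F_r\geqslant e^{-4\pi\sqrt{\log K}/\Delta}\,\log\frac K{r+1}.$$

*Conversely, for $\varepsilon\in(0,1)$, some $r=O(K\varepsilon^{-1}\log(K/\varepsilon))$ gives $I-F_r\leqslant2\varepsilon$.*

For an example, fix any $b>0$ and let $d=\lceil8\log K\rceil$. By the Gilbert-Varshamov bound, there are $K$ points of $\{\pm\sqrt{b\log(K)/d}\}^d$ at pairwise Hamming distance at least $d/4$. With these means, $\Delta^2\geqslant b\log K$ and $I\leqslant\frac b2\log K$.

Softmax regression is then exact with $d+1$ features, and $e^I\leqslant K^{b/2}$ is an arbitrarily small power of $K$. Yet a bounded spectral error needs $\Omega(K)$ features. This is a quantitative relative of the masking effect in least-squares classification [17, Sec. 4.2], and it holds for every learned representation.

## 4 Conclusion

With Kronecker-product features, the closed form of [1] can require superexponentially more features than the variational method. We have found the leading constants in two Gaussian regimes.

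The bounds decay quickly with the frequency $\omega$, so they describe scaling and are compatible with good accuracy on small problems. They do not cover joint features of $(x,y)$, or estimators that renormalize the potential $v$ afterwards. These are two natural ways to try to avoid them.

## A Proofs of the properties from Sec. 2

### A.1 Bias of the potential

In the basis $(e_i)$, the maximizer in Eq. (1) is $u_\rho=\sum_ic_ih_\rho(t_i)e_i$, where $h_\rho(t)=(t-1)/(\rho t+1-\rho)$. Since $\mathbb E_pe_i=t_ic_i$ and $\mathbb E_pe_ie_j=t_i1_{i=j}$,

$$\mathbb E_pv=\sum_it_ic_i^2\int_0^1(1-\rho)\big(2h_\rho(t_i)-\rho h_\rho(t_i)^2\big)\,d\rho .$$

The integral is the derivative at $t_i$ of $\int_0^1(1-\rho)(t-1)h_\rho(t)\,d\rho=t\log t-t+1$. It equals $\log t_i$, so $\mathbb E_pv=F(V)$ by Eq. (2).

### A.2 Proof of Prop. 1

We use Hirschman's lemma [12, Lemma 3.2], rescaled as follows. Let $G$ be bounded and continuous on the strip $0\leqslant\operatorname{Re}z\leqslant\frac12$ and analytic in its interior. If $|G(i\omega)|\leqslant1$ for all real $\omega$, then for $\theta\in(0,\frac12)$,

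$$\log|G(\theta)|\leqslant\int_{\mathbb R}\frac{\sin(2\pi\theta)}{\cosh(2\pi\omega)+\cos(2\pi\theta)}\,\log|G(\tfrac12+i\omega)|\,d\omega .$$

Take

$$G(z)=\mathbb E_p[e^{-zL}A^z1]=\sum_ic_it_i^z\,\mathbb E_p[e^{-zL}e_i].$$

On the strip, $|e^{-zL}|\leqslant1+e^{-L/2}\in L^2(p)$, so $G$ has the required regularity. Moreover,

$$\|A^{i\omega}1\|_{L^2(p)}^2=\|A^{1/2+i\omega}1\|_{L^2(q)}^2=\sum_it_ic_i^2=1.$$

The Cauchy-Schwarz inequality gives $|G(i\omega)|\leqslant1$ and

$$|G(\tfrac12+i\omega)|=\big|\mathbb E_q[\overline{\psi_\omega}\,A^{1/2+i\omega}1]\big|\leqslant\|\Pi_V\psi_\omega\|_{L^2(q)} .$$

Next, $G(0)=1$ and

$$\frac{G(\theta)-1}\theta=\mathbb E_p\Big[\frac{e^{-\theta L}-1}\theta\Big]+\mathbb E_p\Big[e^{-\theta L}\,\frac{A^\theta1-1}\theta\Big].$$

As $\theta\downarrow0$, the first term tends to $-D(p\|q)$ by monotone convergence. Both factors in the second term converge in $L^2(p)$, so it tends to $\mathbb E_p[(\log A)1]=F(V)$. Hence $-\theta^{-1}\log G(\theta)\to D(p\|q)-F(V)$.

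Divide Hirschman's inequality by $-\theta$ and apply Fatou's lemma. The weight converges to $2\pi/(\cosh(2\pi\omega)+1)=2\beta(\omega)$, which proves the result. ∎

### A.3 Proof of Prop. 2

Without the constraint $u\in V$, the maximizer in Eq. (1) is $h_\rho(e^L)$ and the integral equals $D(p\|q)$. Completing the square gives

$$D(p\|q)-F(V)=\int_0^1(1-\rho)\min_{u\in V}\|u-h_\rho(e^L)\|^2_{L^2(\rho p+(1-\rho)q)}\,d\rho .$$

Set $e^\tau=(1-\rho)/\rho$. Then

$$\rho(1-\rho)h_\rho(e^L)=\sigma(L-\tau)-\rho,\qquad \rho p+(1-\rho)q=\rho(p+e^\tau q),\qquad |d\tau|=\frac{d\rho}{\rho(1-\rho)}.$$

Since $V$ contains the constants, Eq. (6) follows.

By Fubini's theorem, the left side of Eq. (7) equals $\int_{\mathbb R}(U_B-\sigma)^2(\ell)(1+e^{-\ell})\,d\ell$. For $0<\operatorname{Re}z<1$ we have $\int\sigma(\ell)e^{-z\ell}d\ell=\pi/\sin(\pi z)$. Also, $\sin(2\pi z)=\cosh(2\pi\omega)$ when $z=\frac14+i\omega$. Therefore, for $c=\frac14$,

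$$(U_B-\sigma)(\ell)=\frac1{2\pi}\int_{\mathbb R}g(c+i\omega)e^{(c+i\omega)\ell}\,d\omega,\qquad g(z)=\frac{\pi\,(e^{-B\sin(2\pi z)}-1)}{\sin(\pi z)} .$$

On the strip $0\leqslant\operatorname{Re}z\leqslant\frac12$, the singularity of $g$ at $0$ is removable. There $\operatorname{Re}\sin(2\pi z)\geqslant0$, so $g(z)=O(e^{-\pi|\operatorname{Im}z|})$. We may thus shift the contour to $c=0$ or to $c=\frac12$. Plancherel's identity on these two lines gives

$$\int_{\mathbb R}(U_B-\sigma)^2(1+e^{-\ell})\,d\ell=\frac\pi2\int_{\mathbb R}\big|e^{iB\sinh(2\pi\omega)}-1\big|^2\Big(\frac1{\sinh^2(\pi\omega)}+\frac1{\cosh^2(\pi\omega)}\Big)d\omega .$$

The last factor equals $4\cosh(2\pi\omega)/\sinh^2(2\pi\omega)$. Substituting $t=\sinh(2\pi\omega)$ yields $\int|e^{iBt}-1|^2t^{-2}dt=2\pi B$. ∎

### A.4 Two elementary approximations

**Best constant on a set.** Let $E$ have positive probability, and let $p_E,q_E$ be the conditional laws. Apply Eq. (6) to these laws with constant features, and translate $\tau$ by $\log(p(E)/q(E))$. This gives

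$$\int_{\mathbb R}\min_{c\in\mathbb R}\|(c-\sigma(L-\tau))1_E\|_\tau^2\,d\tau=p(E)D(p_E\|q_E)=\mathbb E_p[L1_E]+p(E)\log\frac{q(E)}{p(E)} . \tag{9}$$

**Distant thresholds.** Since $\|g\|_\tau^2=\mathbb E_p[g^2/\sigma(L-\tau)]$,

$$\|(1-\sigma(L-\tau))1_E\|_\tau^2\leqslant\mathbb E_p[e^{\tau-L}1_E],\qquad\|\sigma(L-\tau)1_E\|_\tau^2\leqslant\mathbb E_p[e^{L-\tau}1_E]. \tag{10}$$

## B Proofs of the lower bounds

### B.1 Singular values

**Tensor powers.** For $d$ independent copies, $\psi_\omega$ is a tensor power. Let $\bar\lambda_j(\omega)$ be the squared singular values for one copy. For $\eta>0$, Hölder's inequality gives

$$N_r(\omega)^{1+\eta}\leqslant r^\eta\Big(\sum_j\bar\lambda_j(\omega)^{1+\eta}\Big)^d . \tag{11}$$

**One Gaussian pair.** Composing the operator with its adjoint gives the following kernel on $L^2(\mathcal N(0,1))$:

$$\int p(y|x)^{1/2+i\omega}p(y|x')^{1/2-i\omega}\,dy=e^{-b(x-x')^2/2},\qquad b=a^2(\tfrac14+\omega^2). \tag{12}$$

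The eigenvalues of a Gaussian kernel under a Gaussian measure form a geometric sequence [18, Sec. 4.3.1]. Here they sum to one, so they are $(1-\alpha)\alpha^j$, $j\geqslant0$, for some $\alpha\in(0,1)$. The sum of their squares is

$$\frac{1-\alpha}{1+\alpha}=\mathbb E\,e^{-b(x-x')^2}=(1+4b)^{-1/2},$$

where $x$ and $x'$ are independent. Hence

$$m:=\frac\alpha{1-\alpha}=\sqrt{\tfrac14+b}-\tfrac12\geqslant a|\omega|-\tfrac12 . \tag{13}$$

### B.2 Lower bound in Prop. 3

The mean value theorem gives $1-\alpha^{1+\eta}\geqslant(1+\eta)\alpha^\eta(1-\alpha)$. Thus

$$\sum_j\bar\lambda_j^{1+\eta}=\frac{(1-\alpha)^{1+\eta}}{1-\alpha^{1+\eta}}\leqslant\frac{m^{-\eta}}{1+\eta}.$$

If $|\omega|\geqslant\omega_0:=(e^{\eta-1}r^{1/d}+\frac12)/a$, then $m\geqslant e^{\eta-1}r^{1/d}$. By Eq. (11),

$$N_r(\omega)^{1+\eta}\leqslant\Big(\frac{e^{\eta-\eta^2}}{1+\eta}\Big)^d\leqslant e^{-\eta^2d/2}.$$

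So $\log(1/N_r(\omega))\geqslant\eta^2d/4$ for these $\omega$. Eqs. (3) and (4) prove part (a).

Since $I/d$ is constant, $I-F_r\leqslant\delta I$ now implies

$$r^{1/d}\geqslant\frac{ae^{1-\eta}}{2\pi}\log\frac1\delta-O_{\eta,\gamma}(1).$$

As $\eta$ is arbitrary, this is the lower bound in part (b). ∎

### B.3 Proof of Prop. 4

Let $e^{\ell(x,y)}$ be the density of one pair. The pair is dependent, so $\partial_x\partial_y\ell$ is not identically zero. Choose a compact rectangle $S=S_1\times S_2$, of probability $\zeta>0$, on which this derivative does not vanish.

Up to unitary maps on each side, the operator for one copy has kernel $e^{(1/2+i\omega)\ell}$ with respect to Lebesgue measure. Let $T_\omega$ be its restriction to $S$. Then $\|T_\omega\|_{\rm HS}^2=\zeta$, and

$$T_\omega T_\omega^*(x,x')=\int_{S_2}e^{(\ell(x,y)+\ell(x',y))/2}\,e^{i\omega(\ell(x,y)-\ell(x',y))}\,dy .$$

For $x\neq x'$, the phase has a nonvanishing derivative in $y$. By the Riemann-Lebesgue lemma, the integral tends to zero as $|\omega|\to\infty$. It is uniformly bounded, so $\|T_\omega T_\omega^*\|_{\rm HS}\to0$, and hence $\|T_\omega\|_{\rm op}\to0$.

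Let $\eta=\min\{1,\zeta/(8R)\}$, and choose an integer $n$ with $n^{-\eta}\leqslant\frac12$. Restriction cannot increase singular values. So there is $\omega_0$ such that, for $|\omega|\geqslant\omega_0$,

$$\sum_{j>n}\bar\lambda_j(\omega)\geqslant\zeta-n\|T_\omega\|_{\rm op}^2\geqslant\zeta/2 .$$

Since $\bar\lambda_j\leqslant1/j$, it follows that $\sum_j\bar\lambda_j^{1+\eta}\leqslant1-\zeta/4$. Eq. (11) gives $N_r(\omega)^{1+\eta}\leqslant e^{-\zeta d/8}$. By Eqs. (3) and (4), we can take $c=\zeta e^{-2\pi\omega_0}/16$. ∎

### B.4 Lower bound in Prop. 5

Fix $k$ and $\omega$. By Eq. (13), $d\alpha\to\mu:=s(\frac14+\omega^2)$. The squared singular values in dimension $d$ are $(1-\alpha)^d\alpha^j$, with multiplicities $\binom{d+j-1}j$.

Those with $j\leqslant k$ have a total mass that tends to $\mathbb P(\mathrm{Poisson}(\mu)\leqslant k)$. Each of the others is $O(d^{-k-1})$. Therefore

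$$\limsup_{d\to\infty}N_{d^k}(\omega)\leqslant\mathbb P(\mathrm{Poisson}(\mu)\leqslant k).$$

If $|\omega|\geqslant\sqrt{k/s}$, the right side is at most $\mathbb P(\mathrm{Poisson}(k)\leqslant k)$, which is at most $\frac23$ for large $k$. Fatou's lemma in Eq. (4) gives

$$\liminf_{d\to\infty}(I-F_{d^k})\geqslant\log(3/2)\,e^{-2\pi\sqrt{k/s}}.\qquad∎$$

### B.5 Lower bound in Prop. 6

As in Eq. (12), the $\lambda_j(\omega)$ are the eigenvalues of the $K\times K$ matrix with entries

$$K^{-1}\exp\big(-(\tfrac14+\omega^2)\|\mu_j-\mu_l\|^2/2\big).$$

For $|\omega|\geqslant2\sqrt{\log K}/\Delta$, its row sums are at most $K^{-1}(1+K^{-1})$. Thus $N_r(\omega)\leqslant(r+1)/K$ when $r<K$, and Eqs. (3) and (4) apply. For $r\geqslant K$ the claim is trivial. ∎

## C Proofs of the upper bounds

### C.1 A nuclear norm estimate

**Lemma 1.** *Let $n(\xi)$ be the nuclear norm of the kernel $e^{i\xi xy}$ on $L^2([-\frac12,\frac12])$. For every $\eta\in(0,1)$ there is $C_\eta$ such that $n(\xi)\leqslant(1+\eta)\sqrt{|\xi|/(2\pi)}+C_\eta$ for all real $\xi$.*

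*Proof.* Put $P=1+\eta$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and supported in $(-P/2,P/2)$. For $|y|\leqslant\frac12$, expand in a Fourier series on $[-P/2,P/2]$:

$$\chi(x)e^{i\xi xy}=\sum_{j\in\mathbb Z}f_j(y)e^{2\pi ijx/P},\qquad|f_j(y)|\leqslant\frac{O_\eta(1)}{1+(2\pi j/P-\xi y)^2}.$$

Each term has rank one. The terms with $2\pi|j|/P>|\xi|/2$ have total nuclear norm $O_\eta(1)$.

The sum of the remaining terms has rank at most $P|\xi|/(2\pi)+1$. By Bessel's inequality, its squared Hilbert-Schmidt norm is at most $P$. Its nuclear norm is at most the square root of the product of these two numbers. ∎

We also use Maurey's lemma [14, Lemma 1]. Suppose that an element of a Hilbert space lies in the closed convex hull of a set of vectors of norm at most $M$. Then, for every $m\geqslant1$, some convex combination of $m$ of these vectors approximates it with squared error at most $2M^2/m$.

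### C.2 Upper bound in Prop. 3

We cover the typical set of $p$ by small cubes and approximate $U_B(L-\tau)$ by products on each cube. Fix $\eta\in(0,1)$ and set

$$B=\frac{\delta I}{8\pi},\qquad\Omega=\frac1{2\pi}\log\frac dB\sim\frac1{2\pi}\log\frac1\delta .$$

Then $\Omega\to\infty$ and $\Omega=o(d)$. All estimates below are for sufficiently large $d$.

**Typical cubes.** The density of $p$ is $(2\pi\sqrt{1-\gamma^2})^{-d}e^{-Q/2}$, where

$$Q(x,y)=\frac{\|x\|^2-2\gamma x^\top y+\|y\|^2}{1-\gamma^2}$$

has law $\chi^2_{2d}$ under $p$. Tile $\mathbb R^{2d}$ with cubes of side $h\leqslant1$. Call a cube typical if it meets $\{Q\leqslant2d(1+\eta)\}$.

Typical cubes have diameter $h\sqrt{2d}$ and lie in a ball of radius $O(\sqrt d)$. On that ball, the gradients of $Q$ and $L$ have norm $O_\gamma(\sqrt d)$. We can therefore fix $h=h(\eta,\gamma)$, independent of $d$, such that $Q$ and $L$ vary by at most $\eta d$ on every typical cube, and such that

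$$\kappa:=\frac{h^2\gamma}{1-\gamma^2}\leqslant\eta .$$

On a typical cube, $Q/2\leqslant d(1+2\eta)$. The probabilities of the cubes sum to at most one, so their number satisfies

$$n_0\leqslant\big(2\pi e^{1+2\eta}\sqrt{1-\gamma^2}\,h^{-2}\big)^d. \tag{14}$$

Let $E$ be the complement of their union. The Chernoff bound gives $p(E)\leqslant e^{-cd}$ for some $c=c(\eta)>0$. On $E$, we use the best constant for each $\tau$. Since $\mathbb E_pL^2=O(d^2)$, Eq. (9) and the Cauchy-Schwarz inequality bound its contribution to Eq. (6) by $O(de^{-cd/2})$.

**Nuclear norm on one cube.** Let $C=C_1\times C_2$ be a typical cube with center $(x_0,y_0)$, and let $L_0=L(x_0,y_0)$. Write $x=x_0+h\tilde x$ and $y=y_0+h\tilde y$, with $\tilde x,\tilde y\in[-\frac12,\frac12]^d$. By Eq. (8),

$$L=L_0+\ell_1(\tilde x)+\ell_2(\tilde y)+\kappa\,\tilde x^\top\tilde y,$$

where $\ell_1=L(x,y_0)-L_0$ and $\ell_2=L(x_0,y)-L_0$ are bounded by $\eta d$ in absolute value.

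Multiplying a kernel by $e^{\kappa\tilde x_j\tilde y_j/4}$ increases its nuclear norm by a factor of at most $e^{\kappa/16}$, as the power series shows. Nuclear norms also multiply under tensor products. So, for $z=\frac14+i\omega$, the kernel $e^{z(L-L_0)}$ has nuclear norm at most $e^{\eta d}n(\kappa\omega)^d$ on $L^2([-\frac12,\frac12]^d)$.

Since $\kappa\Omega\to\infty$, Lemma 1 gives

$$n(\kappa\omega)\leqslant e^{2\eta}\sqrt{\kappa\max\{|\omega|,\Omega\}/(2\pi)}.$$

If $|\omega|=\Omega+t$ with $t\geqslant0$, then $B\cosh(2\pi\omega)\geqslant\frac d2e^{2\pi t}\geqslant\pi td$ and $\sqrt{|\omega|/\Omega}\leqslant e^{t/2}$. Consequently,

$$\int_{\mathbb R}e^{-B\cosh(2\pi\omega)}n(\kappa\omega)^d\,d\omega\leqslant(2\Omega+1)\,e^{2\eta d}\Big(\frac{\kappa\Omega}{2\pi}\Big)^{d/2}. \tag{15}$$

**Features shared by all thresholds.** Let $J=[L_0-2\eta d,L_0+2\eta d]$. We work in the complex Hilbert space $L^2(J\times[-\frac12,\frac12]^{2d})$, with Lebesgue measure.

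In Eq. (5), $|2\sin(\pi z)|\geqslant1$. The function $\tau\mapsto e^{z(L_0-\tau)}$ has $L^2(J)$ norm at most $\sqrt{4\eta d}\,e^{\eta d/2}$. Take the singular value decomposition of $e^{z(L-L_0)}$ for each $\omega$ and apply Eq. (15). This puts $U_B(L-\tau)$ in the closed convex hull of the products $g(\tau)\phi(\tilde x)\phi'(\tilde y)$ of norm at most

$$M=e^{4\eta d}\Big(\frac{\kappa\Omega}{2\pi}\Big)^{d/2}.$$

Apply Maurey's lemma with $m=\lceil e^{5\eta d}M^2\rceil$, and let $u_\tau$ be the real part of the approximation. All the $u_\tau$, $\tau\in J$, use the same $2m$ features of $x$, namely the real and imaginary parts of the selected $\phi$. They likewise use the same $2m$ features of $y$.

The conditional law $p_C$ has density at most $e^{\eta d}$ with respect to the uniform law on $C$. On $J\times C$, we have $1+e^{\tau-L}\leqslant2e^{3\eta d}$. Hence

$$\int_J\|(u_\tau-U_B(L-\tau))1_C\|_\tau^2\,d\tau\leqslant4p(C)e^{4\eta d}M^2/m\leqslant4p(C)e^{-\eta d}.$$

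For $\tau$ to the left of $J$, set $u_\tau=1$ on $C$. For $\tau$ to the right of $J$, set $u_\tau=0$ on $C$. By Eq. (10), these thresholds contribute at most $2p(C)e^{-\eta d}$ to Eq. (6).

**Final bound.** Extend the features by zero outside $C_1$ or $C_2$. Let $V_1$ be spanned by $1$ and, for each typical cube, by $1_{C_1}$ and its $2m$ features of $x$. Define $V_2$ in the same way.

The nonconstant features are square-integrable for Lebesgue measure, and the Gaussian densities are bounded. So $V_1\otimes V_2\subset L^2(p+q)$. This space contains every piece constructed above, including $1_E=1-\sum_C1_C$.

The squared norm $\|\cdot\|_\tau^2$ is additive over disjoint sets. Eqs. (6) and (7), with $\|f+g\|^2\leqslant2\|f\|^2+2\|g\|^2$, give

$$I-F(V_1\otimes V_2)\leqslant4\pi B+10e^{-\eta d}+O(de^{-cd/2})\leqslant\delta I .$$

The last step uses $4\pi B=\delta I/2$ and $\log(1/\delta)=o(d)$.

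Both spaces have dimension at most $r=1+n_0(2m+1)$. By Eq. (14),

$$r^{1/d}\leqslant e^{16\eta}\cdot\frac{2\pi e\sqrt{1-\gamma^2}}{h^2}\cdot\frac{\kappa\Omega}{2\pi}=e^{16\eta}\,ea\,\Omega .$$

Letting $\eta\downarrow0$ completes the proof of Prop. 3. ∎

### C.3 Upper bound in Prop. 5

**Reduction to one dimension.** Let $V_1$ and $V_2$ be the polynomials of degree at most $k$, with $k\geqslant2$. Their dimension is $\binom{d+k}k\leqslant d^k$ for large $d$. The space $V_1\otimes V_2$ contains the space $\mathcal P_k$ of polynomials of degree at most $k$ in $Z=x^\top y/\sqrt d$.

The cumulants of $Z$ of order $j\geqslant3$ are $O(d^{1-j/2})$ under both $p$ and $q$. Its moments therefore converge to those of $\mathcal N(\sqrt s,1)$ under $p$ and to those of $\mathcal N(0,1)$ under $q$. The limiting second-moment matrices are positive definite, so $F(\mathcal P_k)$ converges to its value for these two laws. Their KL divergence is $s/2=\lim I$.

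It thus suffices to bound the gap of $\mathcal P_k$ for $p=\mathcal N(\sqrt s,1)$ and $q=\mathcal N(0,1)$, where $L=\sqrt sZ-s/2$.

**Hermite truncation.** Let $H_j$ be the monic Hermite polynomials and let $z=\frac14+i\omega$. Then

$$e^{zL}=e^{(z^2-z)s/2}\sum_{j\geqslant0}\frac{(z\sqrt s)^j}{j!}H_j(Z).$$

We have $\mathbb E_qH_j^2=j!$ and

$$\mathbb E_pH_j^2=j!\sum_{l\leqslant j}\binom jl\frac{s^l}{l!}\leqslant j!\,e^{2\sqrt{js}}.$$

With $\mu=s|z|^2$, the prefactor in the series has modulus at most $e^{-\mu/2}$. In both $L^2(p)$ and $L^2(q)$, the $j$-th term therefore has norm at most

$$e^{\sqrt{js}}\big(e^{-\mu}\mu^j/j!\big)^{1/2}.$$

Fix $\eta\in(0,1)$ and define $\Omega>0$ by $s(\frac1{16}+\Omega^2)=(1-\eta)k$. Let $R_\omega$ be the remainder after degree $k$. The following bounds hold in both norms for large $k$.

- If $|\omega|\leqslant\Omega$ and $j>k$, then $e^{-\mu}\mu^j/j!\leqslant((1-\eta)e^\eta)^j\leqslant e^{-\eta^2j/2}$. Hence $\|R_\omega\|\leqslant e^{-ck}$ for some $c>0$.
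- For every $\omega$, $\|R_\omega\|\leqslant\|e^{L/4}\|+(k+1)e^{\sqrt{ks}}=e^{O(\sqrt k)}$.

Take $B=ke^{-2\pi\Omega}$. For $|\omega|=\Omega+t$ with $t\geqslant0$, we have $B\cosh(2\pi\omega)\geqslant k/2+\pi kt$.

Replace $e^{zL}$ by its truncation in the formula for $U_B(L-\tau)$. This defines $u_\tau\in\mathcal P_k$, which is real by conjugate symmetry. The bounds above give, for some $c'>0$,

$$\|u_\tau-U_B(L-\tau)\|_\tau\leqslant e^{|\tau|-c'k}.$$

**Final bound.** Let $T=k^{3/4}$. Use $u_\tau$ for $|\tau|\leqslant T$, the constant $1$ for $\tau<-T$, and $0$ for $\tau>T$. By Eq. (10), the last two ranges contribute at most $(1+e^s)e^{-T}$. Eqs. (6) and (7) then give

$$\frac s2-F(\mathcal P_k)\leqslant4\pi B+O(e^{-T})=\exp\Big(-\big(2\pi\sqrt{1-\eta}+o(1)\big)\sqrt{k/s}\Big).$$

Letting $\eta\downarrow0$ completes the proof of Prop. 5. ∎

### C.4 Upper bound in Prop. 6

Here $L\leqslant\log K$. Split $(-\infty,\log K]$ into $(-\infty,\log\varepsilon]$ and $\lceil\varepsilon^{-1}\log(K/\varepsilon)\rceil$ intervals of length at most $\varepsilon$. For each class $j$ and each interval $J$, include the feature $x\mapsto1_{L(x,j)\in J}$. The number of features is as claimed.

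The space $V_1\otimes V_2$ contains the indicator of every cell $E=\{y=j,\ L\in J\}$, so Eq. (9) applies to each cell of positive probability. If $J$ is bounded, the cell contributes at most $\varepsilon p(E)$. If $J$ is the unbounded interval, it contributes at most $p(E)\log(\varepsilon q(E)/p(E))\leqslant\varepsilon q(E)$. Summing over the cells gives $I-F_r\leqslant2\varepsilon$. ∎
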